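# Weak Learnability of Polynomial Ranking Functions with Small Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal and Roth stated that polynomial ranking functions on the Boolean cube are hard to learn even when some function in the class ranks perfectly. This hardness depends on the coefficients being small, and we determine how far it extends. Fix a degree $q$, and suppose that a degree-$q$ polynomial on $\{0,1\}^d$ with coefficients in $\{0,1\}$ ranks perfectly. The learner must output a degree-$q$ polynomial with integer coefficients of magnitude at most $W\le d^{q/2}$. Linear programming and rounding give ranking error $1/2-\Omega(W/d^{q/2})$. We prove two matching lower bounds, for every $q$ and every $\epsilon>0$. Unless NP = RP, no efficient learner reaches error $1/2-d^{-q/2+\epsilon}$ when $W$ is at most a sufficiently small power of $d$. If the shortest vector problem is hard for randomized algorithms at every polynomial approximation factor, then for no $W$ does an efficient learner reach error $1/2-Wd^{-q/2+\epsilon}$. The main tool is an unconditional theorem about polynomials restricted to the level sets of a sum of products.

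## 1 Introduction

In 2005, Agarwal and Roth [1] carried the PAC model over to bipartite ranking, where the aim is a real-valued function that scores positive instances above negative ones. Their last results concern the *restricted* model, in which some function in the class ranks without error. They showed that linear ranking functions are then efficiently learnable. They also stated that on the Boolean cube the problem becomes hard, both for linear functions [1, Theorem 10] and for polynomials of any fixed degree.

The second statement needs a qualification. With real coefficients, the linear program behind [1, Theorem 9] works on the cube as well. The hardness result invoked for it, due to Pitt and Valiant [2], concerns weights in $\{0,1\}$. So the difficulty lies in finding *small* coefficients. We ask how well an efficient learner can rank with small coefficients, and how large they must be before the difficulty disappears.

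### 1.1 Previous Results

The reduction of [2] shows that a consistent Boolean threshold function is NP-hard to find. It rules out inverse-polynomial error, but leaves open whether, say, error $1/10$ is attainable. No separate proof for higher degrees is given in [1].

Hardness at error close to $1/2$ is known for halfspaces with label noise [3, 4], even when the hypothesis is a polynomial threshold function [5]. Maximizing the area under the ROC curve over linear functions is also NP-hard [6]. These results rely on the data not being separable, since otherwise linear programming succeeds.

Randomized rounding [7] has been used to learn linear classifiers with discrete weights [8]. Two results show that a square-root rounding loss is unavoidable for systems of *linear* constraints. Charikar, Newman and Nikolov [9] proved that it is NP-hard to distinguish discrepancy $0$ from discrepancy $\Omega(\sqrt n)$. Vafa and Vaikuntanathan [10] derived a nearly tight bound for the symmetric binary perceptron from worst-case lattice assumptions. These are the closest precedents we know. Neither treats polynomials, whose $\Theta(d^q)$ monomials are determined by only $d$ bits.

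### 1.2 Our Results

The *advantage* of a ranking function is $1/2$ minus its ranking error. We assume throughout that a degree-$q$ polynomial with coefficients in $\{0,1\}$ ranks perfectly, and that the learner outputs a polynomial of degree at most $q$ with integer coefficients in $[-W,W]$. The degree $q$ is fixed.

Rounding gives advantage $\Omega(\min\{1,W/d^{q/2}\})$ (Theorem 1). Our main result, Theorem 3, shows that the exponent $q/2$ cannot be improved:

- Unless NP = RP, advantage $d^{-q/2+\epsilon}$ is unattainable in polynomial time for $W\le d^\gamma$, where $\gamma=\gamma(q,\epsilon)>0$.
- Under the worst-case hardness of approximating shortest vectors within all polynomial factors, advantage $Wd^{-q/2+\epsilon}$ is unattainable for every $W\le d^{q/2}$.

The first statement proves the claim of [1] for coefficients in $\{0,1\}$, in essentially its strongest form. Under its assumption, the second locates the boundary. With $W=d^{q/2-2\epsilon}$ one cannot reach error $1/2-d^{-\epsilon}$, whereas $W=O(d^{q/2}\sqrt{\log d})$ suffices for any inverse-polynomial error.

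The difficulty lies in the case $q\ge2$. Flipping one input bit moves a typical polynomial by a $d^{-1/2}$ fraction of its standard deviation, and a product of two linear forms can vanish with probability about $d^{-1/2}$. Direct coupling and anti-concentration arguments therefore stop at $d^{-1/2}$.

We instead encode each integer feature of a linear problem as the value of a fixed degree-$q$ polynomial $P$. Theorem 2 shows that any polynomial of degree at most $q$ with bounded coefficients either reads this feature with an *integer* multiplier or is too spread out to read it well.

The proof borrows several ideas. The polynomial $P$ is an integer relative of the generalized inner product [11]. We use Weyl differencing and a form of Davenport's shrinking argument, as in [12]. We adapt the analytic rank of Gowers and Wolf [13], and Lovett's proof of its subadditivity [14], to a different underlying measure. The sumset step is in the spirit of Halász [15], and the correction of an approximate homomorphism by averaging follows Kazhdan [16].

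### 1.3 Organization

Section 2 defines the problem, and Section 3 analyzes rounding. Section 4 proves the theorem on level sets, from which Section 5 derives the lower bounds.

## 2 Ranking with Bounded Coefficients

Let $\mathcal D_+,\mathcal D_-$ be distributions on $\{0,1\}^d$. For independent $x^+\sim\mathcal D_+$ and $x^-\sim\mathcal D_-$, the ranking error and the advantage of $f$ are
$$R(f)=\Pr\{f(x^+)<f(x^-)\}+\tfrac12\Pr\{f(x^+)=f(x^-)\},\qquad \operatorname{adv}(f)=\tfrac12-R(f).$$

**Definition 1 (Function Classes).** *Let $\mathcal F(d,q,W)$ be the class of multilinear polynomials on $\{0,1\}^d$ of degree at most $q$, with no constant term and with integer coefficients in $[-W,W]$. The pair $(\mathcal D_+,\mathcal D_-)$ is* realizable *if some such polynomial with coefficients in $\{0,1\}$ has ranking error $0$.*

**Definition 2 (Efficient Learner).** *Let $W(d)$ be a positive integer computable in time polynomial in $d$. An* efficient learner with coefficient bound $W$ and advantage $\alpha$ *is a randomized algorithm that draws examples from $\mathcal D_+$ and $\mathcal D_-$ and runs in time polynomial in $d$. For all large $d$ and all realizable pairs, it must output, with probability at least $2/3$, some $f\in\mathcal F(d,q,W(d))$ with $\operatorname{adv}(f)\ge\alpha(d)$.*

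For distributions $\mu,\mu'$, write
$$\mathrm{KS}_f(\mu,\mu')=\sup_\tau\big|\Pr\nolimits_\mu\{f\le\tau\}-\Pr\nolimits_{\mu'}\{f\le\tau\}\big|.$$
Replacing $\mathcal D_+$ by $\mathcal D_-$ in $R(f)$ gives exactly $1/2$. Conditioning on $x^-$ therefore shows that
$$|\operatorname{adv}(f)|\le \mathrm{KS}_f(\mathcal D_+,\mathcal D_-).\tag{1}$$

We write $e(a)=e^{2\pi ia}$, and $\|a\|$ for the distance from $a$ to the nearest integer. Implied constants may depend on $q$, and $\tilde O,\tilde\Omega$ hide powers of $\log d$.

## 3 Upper Bound on Ranking Error

The algorithm is standard. We include its analysis to identify the bound that must be matched.

**Theorem 1.** *For every coefficient bound $W$ there is an efficient learner with advantage $\min\{1,W/d^{q/2}\}/256$. Moreover, if $W\ge\sqrt{d^q\ln(30/\epsilon)}$, then on realizable pairs error at most $\epsilon$ is attainable with probability $2/3$ in time polynomial in $d$ and $1/\epsilon$.*

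*Proof.* Let $\Phi(x)\in\{0,1\}^D$ list the $D\le d^q$ nonconstant monomials. The target is integer-valued, so some $u\in[0,1]^D$ and $\tau$ satisfy $u\cdot\Phi\ge\tau+1$ on all positive instances and $u\cdot\Phi\le\tau$ on all negative ones. Find such a pair for a sample by linear programming. By [17], $O((D/\eta)\log(1/\eta))$ examples ensure, with probability $0.9$, that
$$\Pr\{u\cdot(\Phi(x^+)-\Phi(x^-))\ge1\}\ge1-2\eta .$$

Round the coordinates of $Wu$ to adjacent integers, independently and without bias, to obtain $f$. For a pair of instances satisfying the displayed inequality, $Z=f(x^+)-f(x^-)$ is an integer plus a sum of at most $D$ independent Bernoulli variables, and $\mathbf EZ\ge W$. The distribution of $Z$ is unimodal, and $\Pr\{Z\ge W\}\ge1/2$ by the median theorem of Jogdeo and Samuels [18]. The pair is ranked correctly with probability at least
$$\tfrac12\big(\Pr\{Z\ge W\}+\Pr\{Z\ge0\}\big).$$

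If $\Pr\{Z<0\}\le1/4$, this is at least $5/8$. Otherwise both $\{Z<0\}$ and $\{Z\ge W\}$ have probability at least $1/4$. By Chebyshev's inequality, some $4\sqrt D$ integers carry mass at least $7/8$. Each of the two events therefore contains a value of probability at least $1/(32\sqrt D)$. By unimodality, each of $0,\dots,W-1$ has at least this probability too. In both cases the pair is ranked correctly with probability at least $1/2+\alpha$, where $\alpha=\min\{1,W/d^{q/2}\}/64$.

With $\eta=\alpha/8$ the expected advantage is at least $3\alpha/4$. So a rounding has advantage at least $\alpha/2$ with probability at least $\alpha/2$. Try $O(1/\alpha)$ roundings, estimate each advantage to within $\alpha/8$, and return the best.

For the second claim, take $\eta=\epsilon/30$. Hoeffding's inequality gives $\Pr\{Z\le0\}\le e^{-2W^2/D}\le\eta$. The expected error is then at most $3\eta$, and Markov's inequality finishes the proof. □

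## 4 Level Sets of a Sum of Products

In this section $d$ is large. Fix a prime $N$ with $d^{4q}<N<2d^{4q}$, and put
$$\ell=\lceil\log_2N\rceil,\qquad B=2\lceil10^4q(2e)^q\rceil\,\ell^2 .$$
Let $n$ be an even integer with $\sqrt d\le n\le d/(qB)$, and let $k=Bn$.

**Definition 3 (Gadget).** *Take $q$ groups of $k$ Boolean variables $x_{ibj}$, where $i\le q$, $b\le B$ and $j\le n$. Define*
$$P(x)=\sum_{b=1}^B\prod_{i=1}^q\Big(\sum_{j=1}^n x_{ibj}-\frac n2\Big).$$
*Let $\mu_y$ be the uniform distribution on $\{x:P(x)=y\}$.*

**Definition 4 (Cross Part).** *The* cross part *of a multilinear polynomial of degree at most $q$ in these variables is the tensor of coefficients of the monomials with one variable from each group. We regard it as a $q$-linear form on $(\mathbb R^k)^q$. The cross part of $P$ is denoted by $H$.*

**Theorem 2.** *There is $\Delta=(\log d)^{O(1)}$, depending only on $d$ and $q$, such that the following hold with $\delta=\Delta n^{-q/2}$. All levels $y$ and $y+1$ below are integers in $[-1/\delta,1/\delta]$.*

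*(a) For uniform $x$, we have $\Pr\{P=y\}\ge1/(\Delta n^{q/2})$.*

*(b) Let $1\le W\le d^q$, and let $A$ be an integer tensor with entries in $[-W,W]$. One of the two alternatives below holds simultaneously for all levels and all integer-valued multilinear polynomials $p$ of degree at most $q$ with cross part $A$ and $|p|\le d^{3q}$.*

- *($A$ is* tame*.) For an integer $z$ that does not depend on $p$ or $y$, with $|z|\le\Delta W$, we have $\mathrm{KS}_{p-zP}(\mu_y,\mu_{y+1})\le\delta$.*
- *($A$ is* wild*.) We have $\mathrm{KS}_p(\mu_y,\mu_{y+1})\le W\delta$, and no value of $p$ has probability more than $\delta$ under $\mu_y$.*

The proof uses a notion of rank with a scale parameter. Let $\kappa(a)=1-\cos2\pi a=2\sin^2\pi a$. Call a random vector a *$t$-vector* if its coordinates are independent, each being the difference of two independent Poisson variables of mean $t/2$. Such a coordinate $\xi$ has mean $0$ and variance $t$, and $\mathbf E\,e(a\xi)=e^{-t\kappa(a)}$.

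**Definition 5 (Rank at Scale $t$).** *For a real $q$-linear form $Q$ on $(\mathbb R^k)^q$ and independent $t$-vectors $u_1,\dots,u_q$, let*
$$r_t(Q)=-\ln\mathbf E\,e(Q(u_1,\dots,u_q)).$$

Integrating out $u_1$ shows that the expectation lies in $(0,1]$. It depends only on the entries of $Q$ modulo $1$.

**Lemma 1.**

*(i) Let $Q=\sum_{j=1}^s\lambda_{j1}\cdots\lambda_{jq}Q_j$ with integers $\lambda_{ji}$, and let $t_j>0$ satisfy $t_j\ge st\max_i\lambda_{ji}^2$. Then $r_t(Q)\le\sum_jr_{t_j}(Q_j)$.*

*(ii) If a real multilinear polynomial $f$ of degree at most $q$ has cross part $Q$, then $|\mathbf E\,e(f(x))|^{2^q}\le e^{-r_{1/2}(Q)}$ for uniform $x$.*

*(iii) $e^{-r_t(Q)}\ge1-2\pi^2t^q\|Q\|_F^2$, where $\|Q\|_F^2$ is the sum of the squared entries.*

*(iv) $r_{1/n}(\beta H)\ge8e^{-q}B\|\beta\|^2$ for all real $\beta$.*

*Proof.* (i) Since $|\sin|$ is subadditive, integers $\lambda_j$ satisfy
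$$\kappa\Big(\sum_j\lambda_ja_j\Big)\le s\sum_j\lambda_j^2\kappa(a_j).$$
Take $t$-vectors $u_i$ and $t_j$-vectors $u_{ji}$, all independent. For $0\le i\le q$, set
$$E_i=\mathbf E\,e\Big(\sum_j\Big(\prod_{l>i}\lambda_{jl}\Big)Q_j(u_{j1},\dots,u_{ji},u_{i+1},\dots,u_q)\Big).$$
Condition on all vectors outside position $i$. For suitable reals $a_{jh}$, the conditional expectations in $E_{i-1}$ and $E_i$ are
$$\exp\Big(-t\sum_h\kappa\Big(\sum_j\lambda_{ji}a_{jh}\Big)\Big)\quad\text{and}\quad\exp\Big(-\sum_{h,j}t_j\kappa(a_{jh})\Big).$$
The first is at least the second. Hence $e^{-r_t(Q)}=E_0\ge E_q=\prod_je^{-r_{t_j}(Q_j)}$.

(ii) Apply the Cauchy–Schwarz inequality once for each group. Every monomial that misses a group cancels, which leaves
$$|\mathbf E\,e(f)|^{2^q}\le\mathbf E\,e(Q(x_1-x_1',\dots,x_q-x_q')),$$
where $x_i,x_i'$ are independent and uniform on $\{0,1\}^k$. Each coordinate of a difference has characteristic function $1-\kappa(a)/2\in[0,e^{-\kappa(a)/2}]$. Replacing the differences by $\frac12$-vectors, one position at a time, can therefore only increase the expectation.

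(iii) Use $\cos2\pi a\ge1-2\pi^2a^2$ and $\mathbf E\,Q(u_1,\dots,u_q)^2=t^q\|Q\|_F^2$.

(iv) The sums of a $\frac1n$-vector over the $B$ blocks are independent coordinates of a $1$-vector. Each equals $\pm1$ with probability at least $1/e$. For independent such coordinates $\xi_1,\dots,\xi_q$,
$$e^{-r_{1/n}(\beta H)}=\big(1-\mathbf E\,\kappa(\beta\xi_1\cdots\xi_q)\big)^B\le\exp\big(-e^{-q}B\kappa(\beta)\big).$$
Finally, $\kappa(\beta)\ge8\|\beta\|^2$. □

Now fix $A$ and $W$ as in Theorem 2. Put
$$s=3q\ell+1,\qquad\Gamma=\big\lfloor\sqrt{n/(2s)}\big\rfloor,\qquad\Lambda=\Gamma^q,\qquad W_1=7(sB)^{q/2}W.$$
Then $\Lambda=\tilde\Omega(n^{q/2})$ and $\Lambda\le N$. Also $W_1=\tilde O(W)$ and $W_1\le d^{2q}$. Let $G=\frac1N\mathbb Z/\mathbb Z$, and define
$$\mathcal M=\{(\theta,\beta)\in G^2:\ r_{1/2}(\theta A+\beta H)\le3\cdot2^q\ell\}.$$
This set contains $(0,0)$. The next lemma says that it is either small or close to a line of integer slope.

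**Lemma 2.**

*(i) If $(\theta,\beta),(\theta,\beta')\in\mathcal M$, then $\|\beta-\beta'\|\le1/\Lambda$. In particular, each $\theta$ occurs in at most $3N/\Lambda$ points of $\mathcal M$.*

*(ii) Every $(\theta,\beta)\in\mathcal M$ satisfies $\|\beta\|\le1/\Lambda+W_1\|\theta\|$.*

*(iii) Either $|\mathcal M|\le6N^2/\Lambda^2$, or there is an integer $z$ with $|z|\le W_1$ such that $\|\beta+z\theta\|\le1/\Lambda$ throughout $\mathcal M$.*

*Proof.* Let $\mathcal S_j$ be the set of combinations of at most $j$ points of $\mathcal M$ with integer multipliers in $[-\Lambda,\Lambda]$. We first show that
$$(\theta,\beta)\in\mathcal S_{3\ell}\ \text{ and }\ \|\theta\|\le1/W_1\quad\Longrightarrow\quad\|\beta\|\le1/100.\tag{2}$$

Write $(\theta,\beta)=\sum_j\lambda_j(\theta_j,\beta_j)$, and represent $\theta$ by a real number in $[-1/2,1/2]$. Modulo $1$,
$$\beta H=\sum_j\lambda_j(\theta_jA+\beta_jH)-\theta A.$$
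Expanding in base $\Gamma$ writes each $\lambda_j$ as a sum of at most $q$ products of $q$ integers from $[-\Gamma,\Gamma]$. This gives at most $s$ terms in all.

Apply Lemma 1(i) with $t=1/n$, using scale $s/n$ for the term $-\theta A$ and scale $1/2\ge s\Gamma^2/n$ for the others. By Lemma 1(iii),
$$e^{-r_{s/n}(-\theta A)}\ge1-2\pi^2(sB)^qW^2\theta^2\ge1/2.$$
Together with Lemma 1(iv), this yields
$$8e^{-q}B\|\beta\|^2\le r_{1/n}(\beta H)\le3q\ell\cdot3\cdot2^q\ell+1.$$
The choice of $B$ now gives (2).

We also use the following fact, valid for any $X>0$:
$$\|\lambda a\|\le1/50\ \text{ for all integers }0\le\lambda\le X\quad\Longrightarrow\quad\|a\|\le1/X.\tag{3}$$
It is trivial for $X<1$. Otherwise, induction shows that $\|\lambda a\|=\lambda\|a\|$ for all these $\lambda$.

For (i), apply (2) to the points $\lambda(0,\beta-\beta')$ with $0\le\lambda\le\Lambda$, and use (3). For (ii), do the same with the points $\lambda(\theta,\beta)$ and $X=\min\{\Lambda,1/(W_1\|\theta\|)\}$.

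For (iii), let $\Theta$ be the set of first coordinates of $\mathcal M$. If $|\Theta|<2N/\Lambda$, then (i) gives the first alternative. So suppose $|\Theta|\ge2N/\Lambda$.

Let $\theta$ be uniform on $\Theta$, and let $\lambda$ be the difference of two independent uniform elements of $\{1,\dots,\Lambda\}$. For $j\not\equiv0\pmod N$, orthogonality of characters gives
$$0\le\mathbf E\,e(j\lambda\theta)\le\frac1{|\Theta|}\sum_{\theta\in G}\Big|\frac1\Lambda\sum_{m=1}^\Lambda e(jm\theta)\Big|^2=\frac N{|\Theta|\Lambda}\le\frac12 .$$
A sum of $\ell$ independent copies of $\lambda\theta$ therefore takes each value in $G$ with probability at least $(1-(N-1)2^{-\ell})/N>0$. So for every $\theta\in G$ we can choose $h(\theta)$ with $(\theta,h(\theta))\in\mathcal S_\ell$.

By (2), the defect $h(\theta)+h(\theta')-h(\theta+\theta')$ has a real representative $c(\theta,\theta')$ in $[-1/100,1/100]$. The identity
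$$c(\theta,\theta')+c(\theta+\theta',\theta'')=c(\theta',\theta'')+c(\theta,\theta'+\theta'')$$
holds modulo $1$. It therefore holds exactly, since all its terms are small. Average it over $\theta''$, and write $\bar c(\theta)=\mathbf E_{\theta''}c(\theta,\theta'')$. We obtain
$$c(\theta,\theta')=\bar c(\theta)+\bar c(\theta')-\bar c(\theta+\theta').$$
Thus $h-\bar c$ is a homomorphism from $G$ to $\mathbb R/\mathbb Z$. It has the form $\theta\mapsto-z\theta$ for an integer $z$ with $|z|\le N/2$, and so
$$\|h(\theta)+z\theta\|\le1/100\quad\text{for all }\theta\in G.\tag{4}$$

Let $(\theta,\beta)\in\mathcal M$ and $0\le\lambda\le\Lambda$. Then $(0,\lambda\beta-h(\lambda\theta))\in\mathcal S_{\ell+1}$. By (2) and (4), $\|\lambda(\beta+z\theta)\|\le1/50$. Hence $\|\beta+z\theta\|\le1/\Lambda$ by (3).

Finally, for $0\le j\le N/W_1$, (2) gives $\|h(j/N)\|\le1/100$. By (4), $\|jz/N\|\le1/50$, and (3) gives $|z|\le W_1$. □

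*Proof (of Theorem 2).* Let $x$ be uniform, and write
$$\varphi(\theta,\beta)=\mathbf E\,e(\theta p+\beta P),\qquad\rho(y)=\Pr\{P=y\}.$$
By Lemma 1(ii), $|\varphi|\le N^{-3}$ outside $\mathcal M$. Since $|P|\le d^q$, the indicator of $\{P=y\}$ equals $\frac1N\sum_{\beta\in G}e(\beta(P-y))$ for $|y|\le2d^q$.

(a) By Lemma 2(i), applied to any $A$, the point $(0,\beta)$ lies in $\mathcal M$ only if $\|\beta\|\le1/\Lambda$. Hence
$$|\rho(y+1)-\rho(y)|\le\frac{2\pi}N\sum_\beta\|\beta\|\,|\varphi(0,\beta)|=O(\Lambda^{-2}).\tag{5}$$
As $B$ is even, $P$ is a sum of two independent copies of a symmetric variable. By Cauchy–Schwarz, $\rho$ is largest at $0$. The variance of $P$ is at most $Bn^q$, so Chebyshev's inequality gives $\rho(0)\ge1/(7\sqrt{Bn^q})$.

By (5), $\rho(y)\ge\rho(0)/2$ for all $|y|$ up to a constant multiple of $\Lambda^2/\sqrt{Bn^q}$, which is $\tilde\Omega(n^{q/2})$. This proves (a) when $\Delta$ is a large enough power of $\log d$.

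(b) Take $z=0$ in the first alternative of Lemma 2(iii), and take the integer it provides in the second. In both cases $|p-zP|<N/2$.

Fix $\tau$. On the integers $j\in(-N/2,N/2)$, expand the indicator of $\{j\le\tau\}$ as $\sum_{\theta\in G}a_\theta e(\theta j)$. Summing a geometric series gives
$$|a_\theta|\le\min\{1,1/(2N\|\theta\|)\},\qquad\sum_\theta|a_\theta|=O(\ell).$$
Let $J(y)=\Pr\{p-zP\le\tau,\ P=y\}$. Fourier inversion gives
$$|J(y+1)-J(y)|\le\frac{2\pi}N\sum_{\theta,\beta}|a_\theta|\,\|\beta\|\,|\varphi(\theta,\beta-z\theta)|.\tag{6}$$
The terms with $(\theta,\beta-z\theta)\notin\mathcal M$ contribute $O(\ell N^{-3})$.

In the second alternative, every remaining term has $\|\beta\|\le1/\Lambda$. So (6) is $O(\ell/\Lambda^2)$.

In the first alternative, bound $\|\beta\|$ by Lemma 2(ii). The summand $1/\Lambda$ contributes $O(\ell/\Lambda^2)$, by Lemma 2(i). The summand $W_1\|\theta\|$ contributes $O(W_1|\mathcal M|/N^2)=O(W_1/\Lambda^2)$. In this alternative we also have, for every $j$,
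$$\Pr\{p=j,\ P=y\}\le N^{-2}\sum_{\theta,\beta}|\varphi(\theta,\beta)|=O(\Lambda^{-2}).$$

It remains to condition on the level. Since $J\le\rho$,
$$\Big|\frac{J(y+1)}{\rho(y+1)}-\frac{J(y)}{\rho(y)}\Big|\le\frac{|J(y+1)-J(y)|+|\rho(y+1)-\rho(y)|}{\rho(y+1)}.$$
Now use (5), together with $\rho\ge\rho(0)/2=\tilde\Omega(n^{-q/2})$ and $\Lambda^{-2}=\tilde O(n^{-q})$. For $\Delta$ a large enough power of $\log d$, the first alternative makes $A$ wild and the second makes it tame. □

## 5 Lower Bound on Ranking Error

An instance of GapSVP with factor $F$ consists of an integer matrix $V$ with independent columns and a radius $r>0$. Let $\lambda_1$ be the least $\ell_\infty$ norm of a nonzero vector $Vc$ with $c$ integral. The task is to distinguish $\lambda_1\le r$ from $\lambda_1>Fr$. We write $I$ for the bit length of the instance.

**Assumption 1.** *For every constant $C$, GapSVP with factor $I^C$ has no randomized polynomial-time algorithm.*

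The Euclidean norm would give an equivalent assumption. For bases whose bit length is polynomial in the dimension, this is the familiar worst-case assumption of lattice cryptography [19].

**Theorem 3.** *Fix $q\ge1$ and $\epsilon>0$.*

*(i) There is $\gamma>0$ such that, unless NP = RP, no efficient learner with coefficient bound $\lfloor d^\gamma\rfloor$ has advantage $d^{-q/2+\epsilon}$.*

*(ii) Under Assumption 1, no efficient learner with a coefficient bound $W(d)\le d^{q/2}$ has advantage $W(d)\,d^{-q/2+\epsilon}$.*

Part (i) uses the following recent result.

**Theorem 4 ([20, Theorem 1.1]).** *For every constant $0<c<1/8$, GapSVP in the $\ell_\infty$ norm with factor $M^c$, where $M$ is the rank, is NP-hard under a deterministic polynomial-time reduction.*

The lattices in that reduction have rank at least the length of the input formula. So GapSVP with factor $I^{c_0}$ is NP-hard for some constant $c_0>0$.

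Both parts of Theorem 3 pass through linear systems.

**Definition 6 (System).** *A* system of size $S$ *consists of equations $g_j\cdot z=0$, for $1\le j\le S$, in variables $z_0,\dots,z_{S-1}$, with coefficients in $\{0,\pm1,\pm2\}$. It is* satisfiable *if it has a solution in $\{0,1\}^S$ with $z_0=1$. It is $K$-*sound *if every integer solution with $\|z\|_\infty\le K$ has $z_0=0$.*

**Lemma 3.** *Let $d$ be large and $1\le W\le d^{q/2}$. Every system of size $S\le d^{1/8}$ determines distributions $\mathcal D_+,\mathcal D_-$ on $\{0,1\}^d$, which can be sampled in polynomial time with exponentially small error, such that:*

*(a) if the system is satisfiable, the pair is realizable;*

*(b) if the system is $2^q\Delta W$-sound, every $f\in\mathcal F(d,q,W)$ satisfies*
$$\mathrm{KS}_f(\mathcal D_+,\mathcal D_-)=\tilde O\big(WS^{q/2+1}d^{-q/2}\big).$$

*Proof.* Let $n$ be the largest even integer not exceeding $d/(2qSB)$. Then $n\ge\sqrt d$ and $\delta=\tilde O((S/d)^{q/2})$. Let $L=\lfloor1/(3S\delta)\rfloor$, which is at least $1$ for large $d$.

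For each variable $z_a$, take a separate copy $P_a$ of the gadget. An instance lists the bits of all the gadgets, followed by their complements, and is padded with zeros. For an integer vector $y$, let $\mu_y$ draw the gadgets independently, with gadget $a$ distributed as $\mu_{y_a}$.

Choose $\nu_1,\dots,\nu_S$ independently and uniformly from $\{0,\dots,L-1\}$, and set $y=\sum_j\nu_jg_j$. A negative instance is drawn from $\mu_y$. A positive instance is drawn from $\mu_{y+e_0}$, where $e_0$ is the unit vector of $z_0$. All levels used here and below have magnitude at most $2SL+1\le1/\delta$. By Theorem 2(a), rejection sampling is efficient.

(a) Within gadget $a$, sum all products of $q$ literals that come from a common block $b$, with one literal from each group and an even number complemented. This polynomial has coefficients in $\{0,1\}$. If $X_{ib}=\sum_jx_{ibj}$, its value is
$$\frac12\sum_b\Big(n^q+\prod_i(2X_{ib}-n)\Big)=\frac{Bn^q}2+2^{q-1}P_a .$$
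Add these polynomials over all $a$ with $z_a=1$ in a satisfying solution $z$. Up to an additive constant, the result is $2^{q-1}\sum_az_aP_a$. We have $z\cdot y=0$ and $z\cdot(y+e_0)=1$, so it ranks perfectly.

(b) In $f$, substitute $1-x$ for each complemented bit and $0$ for the padding. The result is a multilinear integer polynomial $p$ of degree at most $q$ in the gadget bits. It satisfies $|p|\le d^{3q}$, and its degree-$q$ coefficients have magnitude at most $W'=2^qW$.

Fixing all gadgets except $a$ leaves a polynomial whose cross part $A_a$ does not depend on the fixed values, because cross monomials already have degree $q$. Apply Theorem 2(b) to each $A_a$ with bound $W'$, and write $z_a$ for the multiplier when $A_a$ is tame. The conclusions hold conditionally on the other gadgets, and hence also after averaging over them.

If $A_0$ is wild, then $\mathrm{KS}_f(\mathcal D_+,\mathcal D_-)\le W'\delta$, and we are done.

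Suppose $A_0$ is tame. Then the law of $p$ under $\mathcal D_+$ is within Kolmogorov–Smirnov distance $\delta$ of the law of $p+z_0$ under $\mathcal D_-$. Let $\omega$ be the largest probability of a single value of $p$ under $\mathcal D_-$. Then
$$\mathrm{KS}_f(\mathcal D_+,\mathcal D_-)\le\delta+|z_0|\,\omega.\tag{7}$$
Since $|z_0|\le\Delta W'$, it suffices to prove that $\omega\le8S\delta$ whenever $z_0\ne0$.

If some $A_a$ is wild, then $\omega\le\delta$. Otherwise $z=(z_a)$ is an integer vector with $\|z\|_\infty\le\Delta W'$ and $z_0\neq0$. By soundness, $w=g_j\cdot z\ne0$ for some $j$. Negating $p$ and $z$ if necessary, we may assume $w\ge1$.

Fix the noise variables other than $\nu_j$. For $0\le i\le L$, let $y(i)$ be the level vector when $\nu_j=i$. Put $p'=p-\sum_az_aP_a$. Changing one level by one unit at a time gives
$$\mathrm{KS}_{p'}(\mu_{y(i)},\mu_{y(i+1)})\le\|g_j\|_1\,\delta\le2S\delta .$$
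Under $\mu_{y(i)}$ we have $p=p'+z\cdot y(0)+iw$. Therefore, for every integer $\tau$,
$$\begin{aligned}\Pr\nolimits_{y(i+1)}\{p\le\tau\}&\le\Pr\nolimits_{y(i)}\{p\le\tau-w\}+2S\delta\\&\le\Pr\nolimits_{y(i)}\{p\le\tau\}-\Pr\nolimits_{y(i)}\{p=\tau\}+2S\delta .\end{aligned}$$
Summing over $0\le i<L$, the distribution functions telescope, and we get
$$\frac1L\sum_{i<L}\Pr\nolimits_{y(i)}\{p=\tau\}\le\frac1L+2S\delta\le8S\delta.$$
Averaging over the other noise variables gives $\omega\le8S\delta$. □

**Lemma 4.** *Given a GapSVP instance and an integer $K\ge1$, one can compute in time polynomial in $I$ and $K$ a list of systems of size $(I+\log K)^{O(1)}$ with the following properties. If $\lambda_1\le r$, some system on the list is satisfiable. If $\lambda_1>4Kr$, all of them are $K$-sound.*

*Proof.* Norms are integers, so we may assume that $r$ is a positive integer. Let $2^{h-1}\le r<2^h$, and choose a prime $\mathfrak p\in(K,2K]$.

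An *$h$-bit expression* is a form $\sum_{i<h}2^i(a_i-a_i')$ in new variables $a_i,a_i'$. Let $v$ be a vector of $h$-bit expressions. Let the coordinates of $c$, and one further quantity $c'$, be expressions with polynomially many bits. By Cramer's rule, these can represent the coefficients of any lattice vector of norm at most $r$. For each index $j$ and each $1\le m<\mathfrak p$, form the equations
$$v=Vc,\qquad c_j=mz_0+\mathfrak p\,c'.$$

Suppose $\lambda_1\le r$. The coefficients of a shortest vector have greatest common divisor $1$, so some $c_j$ is nonzero modulo $\mathfrak p$. The corresponding choice of $j$ and $m$ has a $\{0,1\}$ solution with $z_0=1$.

Conversely, take an integer solution bounded by $K$ with $z_0\ne0$. Then $c_j\not\equiv0\pmod{\mathfrak p}$. So $v$ is a nonzero lattice vector, and its norm is at most $2K2^h\le4Kr$.

It remains to make the coefficients small. Consider an equation $\sum_{i=1}^tb_iz_i=0$, and write $b_i=\sum_{l<h'}b_{il}2^l$ with $b_{il}\in\{0,\operatorname{sign}b_i\}$. Replace it by
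$$\sum_ib_{il}z_i+\chi_l-2\chi_{l+1}=0\qquad(0\le l<h').$$
Here $\chi_0=\chi_{h'}=0$, and each other carry $\chi_l$ is the sum of $t$ new variables minus the sum of $t$ more. Multiplying the $l$th equation by $2^l$ and adding recovers the original. For a $\{0,1\}$ solution of the original, the carries are integers in $[-t,t]$, so the solution extends. Finally, pad with unused variables or trivial equations. □

*Proof (of Theorem 3).* Suppose an efficient learner has coefficient bound $W(d)\le d^{q/2}$ and advantage $\alpha=W(d)\,d^{-q/2+\epsilon}$. Given a GapSVP instance of large length $I$, put
$$d=I^a,\qquad K=\lceil2^q\Delta W(d)\rceil.$$
Since $\log K=O(\log I)$, the systems of Lemma 4 have size $S\le I^{C_0}$ for an absolute constant $C_0$. Choose the integer $a=a(q,\epsilon)$ so that $S\le d^{1/8}$ and $S^{q/2+1}\le d^{\epsilon/2}$.

For each system, run the learner $I$ times on the distributions of Lemma 3, enforcing its time bound. Discard any output outside $\mathcal F(d,q,W(d))$. Estimate the advantage of each remaining output to within $\alpha/6$ from fresh examples, and accept if some estimate exceeds $2\alpha/3$. This takes polynomial time.

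If $\lambda_1\le r$, some pair of distributions is realizable, and we accept with high probability. If $\lambda_1>4Kr$, then by Lemma 3(b) and (1) every output has advantage
$$\tilde O\big(W(d)\,d^{-q/2+\epsilon/2}\big)\le\alpha/3,$$
and we reject with high probability. So GapSVP with factor $4K=W(I^a)(\log I)^{O(1)}$ has a randomized polynomial-time algorithm. This factor is polynomial in $I$, which proves (ii).

For (i), let $a=a(q,\epsilon/2)$, and choose a rational $0<\gamma\le\min\{1/2,\ \epsilon/2,\ c_0/(2a)\}$. A learner as in (i) has advantage at least $W(d)\,d^{-q/2+\epsilon/2}$. The argument above then solves GapSVP with factor $I^{c_0}$. By Theorem 4, NP ⊆ BPP, which implies NP = RP [21]. □

*Remark 1.* Lemma 3 bounds the distance between the two score distributions at every threshold. Theorem 3 therefore also holds for classification by polynomial threshold functions with the same coefficient bounds and an arbitrary threshold, under the equal mixture of $\mathcal D_+$ and $\mathcal D_-$.

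## 6 Conclusion and Open Questions

For degree-$q$ targets with Boolean coefficients, the best advantage an efficient learner can guarantee with degree-$q$ hypotheses and coefficients bounded by $W\le d^{q/2}$ is $W/d^{q/2}$, up to a factor $d^\epsilon$. The lower bound assumes NP ≠ RP when $W$ is at most a small power of $d$, and Assumption 1 in general.

Three questions remain. First, does NP ≠ RP suffice for the whole range of $W$ when $q\ge2$? Second, can the factor $d^\epsilon$ be replaced by a constant? Third, what happens if the hypothesis has small coefficients but higher degree than the target? Our proof does not cover that case, since it relies on the cross part of each gadget having the top degree.
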